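\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{\bf Sharp Bounds between Minimax Regret and Capacity\\ from Monotone Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that monotone likelihood ratios force the worst-case and average-case complexities of a statistical model to agree up to an absolute additive constant, for every sample size and every parameter set. If a real sufficient statistic has monotone likelihood ratios, the minimax regret exceeds the capacity by at most $1$ nat, and the total variation length of the model determines both to that accuracy. For independent observations that each have monotone likelihood ratios, the regret exceeds the cutoff rate by at most $3$ bits and the capacity by at most $2$ nats. For change-point models the last bound improves to $1+\gamma$ nats, where $\gamma$ is Euler's constant. The bounds of $1$ nat, $3$ bits and $1+\gamma$ nats are best possible. A similar comparison holds under any cost constraint.
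\end{abstract}

\section{Introduction}

The size of a model $\{P_\theta\}$ with densities $f_\theta$ is commonly measured in two ways. The {\it minimax regret} under logarithmic loss equals $\ln S$, where $S=\int\sup_\theta f_\theta$ is the Shtarkov integral \cite{Shtarkov}. It is also the maximal leakage of the channel $\theta\mapsto P_\theta$ \cite{IWK}. The {\it minimax redundancy} $\inf_Q\sup_\theta\KL(P_\theta\|Q)$ equals the capacity $C$ of that channel \cite{Kemperman}. One always has $C\le\ln S$, and the difference can be infinite. The regret is given by a single integral, while the capacity requires an optimization over priors.

For a smooth one-parameter model on a compact interval, the expansions of Clarke and Barron \cite{CB} and Rissanen \cite{Rissanen} show that $\ln S-C\to\frac12$ as the sample size grows. They do not cover a fixed sample size, a discrete parameter or a non-regular model. Gr\"unwald and Harremo\"es \cite{GH} showed that $S$ and $C$ are finite together for left-truncated one-dimensional exponential families, and noted that this fails in higher dimension. Mourtada \cite{Mourtada} determined both quantities up to constant factors for Gaussian mean models. G\'orecki, Lu, Macchiavello and Maccone \cite{GLMM} bounded $C$ from above by the Fisher information, and pointed out that a lower bound needs further assumptions.

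Our question comes from an inequality of Chen \cite[Theorem 2]{Chen}. Under the monotone likelihood ratio property, the ratio $\lambda=f_\theta/\sup_\vartheta f_\vartheta$ satisfies $P_\theta\{\lambda\le t\}\le2t$ at every sample size, so $\E_\theta\ln(1/\lambda)\le1+\ln2$. The code of minimax regret has redundancy $\ln S-\E_\theta\ln(1/\lambda)$ at $\theta$, and thus does little better on average than in the worst case. {\it Can some other code do much better on average?} A tail bound does not settle this, because a lower bound on $C$ calls for a prior.

We construct such priors and show that the answer is no. This remains true without the sufficient statistic on which Chen's inequality rests. The results are summarized below, with MLR standing for monotone likelihood ratios. We know of no earlier additive bound that is uniform over any of these classes.
\begin{center}
\begin{tabular}{llll}
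Model & $\ln S$ minus & is at most & Best constant\\ \hline
sufficient statistic with MLR & capacity & $1$ & $1$\\
independent observations with MLR & cutoff rate & $\ln8$ & $\ln8$\\
independent observations with MLR & capacity & $2$ & in $[1+\gamma,2]$\\
change-point model & capacity & $1+\gamma$ & $1+\gamma$
\end{tabular}
\end{center}

Section 2 treats models with a sufficient statistic, and Section 3 treats independent observations. Section 4 deals with change-point models and with sharpness. Examples follow in Section 5 and cost constraints in Section 6. Section 7 concludes, and the proofs are in the appendices.

Our notation is as follows. The parameter set $\Theta$ is any nonempty subset of $\mathbb R$, and priors $\pi$ have finite support. An integral without a differential is taken over the sample space with respect to the dominating measure. We write $\TV$ for total variation distance, normalized to lie in $[0,1]$. To avoid questions of measurability, we define
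\[
S=\sup_{F\subseteq\Theta\ \mathrm{finite}}\int\max_{\theta\in F}f_\theta,\qquad
I(\pi)=\sum_\theta\pi_\theta\,\KL\Big(P_\theta\,\Big\|\sum_\vartheta\pi_\vartheta P_\vartheta\Big),\qquad
C=\sup_\pi I(\pi).
\]

\section{Bounds for Models with a Sufficient Statistic}

A real random variable is said to have MLR if its densities satisfy
\begin{equation}\label{mlr}
f_\theta(x)f_{\theta'}(x')\ge f_\theta(x')f_{\theta'}(x)\qquad\text{for }x<x',\ \theta<\theta'.
\end{equation}
The setting of \cite{Chen} is that the data have a real sufficient statistic with MLR. This includes samples of any size from a one-dimensional exponential family in its natural parameter. Define the {\it total variation length} of the model by
\[
L=\sup\Big\{\sum_{j=2}^k\TV(P_{\theta_{j-1}},P_{\theta_j}):\ k\ge1,\ \theta_1<\dots<\theta_k\text{ in }\Theta\Big\}.
\]

\begin{theorem}\label{T1}
If the data have a real sufficient statistic with MLR, then
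\begin{equation}\label{chain}
\ln(L+2)-1\ \le\ C\ \le\ \ln S\ \le\ \ln(L+1).
\end{equation}
In particular, $\ln S\le C+1$. The constant $1$ in this inequality cannot be reduced.
\end{theorem}

Appendix \ref{A1} contains the proof. The last two inequalities of (\ref{chain}) hold for every model and underlie the bound in \cite{GLMM}. The first one is the new converse. The prior that yields it is total variation arc length, with an extra unit mass at each end. In the proof, Fisher's fiducial distribution \cite{Fisher} serves as an approximate posterior.

For a log-concave location family on a long interval, $\ln S\le C+1$ reduces in the limit to the entropy inequality $h(f)\le1-\ln\max f$ of Bobkov and Madiman \cite{BM}. Theorem \ref{T1} extends that inequality to families without translation structure.

Stochastic ordering cannot replace MLR. For $0<\delta<1$, take the translates by $\theta\in[0,1]$ of the symmetric unimodal density
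\[
(1-\sqrt\delta)\,1_{[-1/2,\,1/2]}+\delta^{-1/2}\,1_{[-\delta/2,\,\delta/2]}.
\]
Then $S\ge\delta^{-1/2}$. Comparison with the uniform law on $[-\frac12,\frac32]$ gives $C\le\ln2+\sqrt\delta\ln(1/\delta)$, which stays bounded as $\delta\to0$.

\section{Bounds for Independent Observations}

A sample from a family with MLR usually has no real sufficient statistic, so the fiducial argument is unavailable. We use a different prior. For $\Theta=\{\theta_1<\dots<\theta_k\}$, write $f_j$ for the joint density under $\theta_j$ and put
\begin{equation}\label{prior}
M_0=0,\qquad M_j=\max_{i\le j}f_i,\qquad \sigma_j=\int(M_j-M_{j-1}),\qquad \pi^*_j=\frac{\sigma_j}{S}.
\end{equation}
Each parameter value is weighted by the amount it adds to the Shtarkov integral of its predecessors.

This prior also controls the quantities that govern error exponents. For $\rho>0$, let
\[
I_\rho(\pi)=-\frac1\rho\ln\int\Big(\sum_\theta\pi_\theta f_\theta^{1/(1+\rho)}\Big)^{1+\rho},\qquad C_\rho=\sup_\pi I_\rho(\pi).
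\]
Thus $\rho I_\rho$ is Gallager's function $E_0$, $C_\rho$ is the R\'enyi capacity of order $1/(1+\rho)$, and $C_1$ is the cutoff rate. It is classical that $I_\rho(\pi)\le I(\pi)$ \cite[Section 5.6]{Gallager}, and hence $C_\rho\le C\le\ln S$.

\begin{theorem}\label{T2}
Let $X_1,\dots,X_n$ be independent under every $P_\theta$, and let each have MLR. They need not be identically distributed. Then, for every $\rho>0$,
\begin{equation}\label{renyi}
\ln S\le C_\rho+\frac1\rho\ln\frac{(1+\rho)^{\rho+\lceil\rho\rceil+1}}{\lceil\rho\rceil!}.
\end{equation}
In particular,
\[
\ln S\le C_1+\ln8\qquad\text{and}\qquad\ln S\le C+2.
\]
If $\Theta$ is finite, these inequalities hold with $I_\rho(\pi^*)$ and $I(\pi^*)$ in place of $C_\rho$ and $C$.
\end{theorem}

This is proved in Appendix \ref{A2}. The cutoff rate, the capacity and the minimax regret of such a model therefore lie in an interval of length $3$ bits. If one of them is finite, all are.

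\section{Change-Point Models and Sharpness}

In a {\it change-point model}, $\Theta=\{0,\dots,n\}$ and the observations are independent. The observation $X_i$ has density $p_i$ if $i\le\theta$ and $q_i$ if $i>\theta$, where $p_i$ and $q_i$ are arbitrary known densities. Replacing $X_i$ by the sufficient statistic $p_i(X_i)/(p_i(X_i)+q_i(X_i))$ gives observations with MLR, so Theorem \ref{T2} applies. Here the exact constant for the capacity can be found.

\begin{theorem}\label{T3}
In every change-point model, $\ln S\le I(\pi^*)+1+\gamma\le C+1+\gamma$.
\end{theorem}

The matching examples come from a small shift in the mean of a long normal sequence.

\begin{theorem}\label{T4}
Let $\rho>0$ and $\varepsilon>0$. There is a change-point model with normal observations such that
\[
\ln S-C_\rho>\frac1\rho\ln\frac{(1+\rho)^{2\rho+1}}{\Gamma(1+\rho)}-\varepsilon,\qquad
\ln S-C>1+\gamma-\varepsilon.
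\]
The same inequalities hold for some model with finite $\Theta$ and i.i.d.\ observations having MLR.
\end{theorem}

The proofs are in Appendices \ref{A3} and \ref{A4}. It follows that Theorem \ref{T3} is sharp, and that (\ref{renyi}) is sharp for every positive integer $\rho$, even for i.i.d.\ samples. It also follows that the constant $1$ of Theorem \ref{T1} does not survive the loss of the sufficient statistic.

\section{Bounds for Common Distributions}

We compute $L$ for some of the families studied in \cite{Chen}. In each case (\ref{chain}) then gives the capacity to within one nat. Bounds tailored to one channel may be closer, but these need no separate analysis. We use the fact that, under MLR, the total variation distance is the largest difference between the two distribution functions.

\subsection{Hypergeometric Distribution}

Draw $n$ units without replacement from $N$ units, of which $\theta\in\{0,\dots,N\}$ are marked. Marking one more unit raises the observed count from $x$ to $x+1$ exactly when the sample contains that unit and $x$ other marked units. Hence
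\[
L=\binom Nn^{-1}\sum_{\theta=0}^{N-1}\max_x\binom\theta x\binom{N-1-\theta}{n-1-x}.
\]

\subsection{Poisson Distribution}

Let the mean $\theta$ range over $[a,b]$. The derivative of $P_\theta\{X>x\}$ with respect to $\theta$ is $e^{-\theta}\theta^x/x!$, which is largest at $x=\lfloor\theta\rfloor$. Hence
\[
L=\int_a^b\frac{e^{-\theta}\theta^{\lfloor\theta\rfloor}}{\lfloor\theta\rfloor!}\,d\theta.
\]

\subsection{Gamma, Student and Snedecor Scale Families}

Observe $\theta Y$ with $0<a\le\theta\le b$, where $Y>0$ has density $g$ and $\ln Y$ has a log-concave density. This family has MLR, and
\[
L=\ln(b/a)\,\sup_y\,y\,g(y).
\]
The supremum equals $\nu^\nu e^{-\nu}/\Gamma(\nu)$ for the gamma law of shape $\nu$. It equals $g(1)$ if $Y$ is an $F$ variable or the absolute value of a $t$ variable. Repeated observations from these last two families are covered by Theorem \ref{T2}.

\section{Capacity under Cost Constraints}

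For a function $c:\Theta\to\mathbb R$, define
\[
S(c)=\sup_{F\ \mathrm{finite}}\int\max_{\theta\in F}e^{-c(\theta)}f_\theta,\qquad
C(c)=\sup_\pi\Big[I(\pi)-\sum_\theta\pi_\theta c(\theta)\Big].
\]

\begin{theorem}\label{T5}
Under the assumptions of Theorem \ref{T2}, $C(c)\le\ln S(c)\le C(c)+\ln12$ for every $c$.
\end{theorem}

Appendix \ref{A5} gives the proof. We do not claim that $12$ is optimal. Now let $c\ge0$ and $b>\inf c$. Since $I$ is concave, the capacity under the constraint $\sum_\theta\pi_\theta c(\theta)\le b$ equals $\inf_{s\ge0}[C(sc)+sb]$. It therefore lies at most $\ln12$ below
\[
\inf_{s\ge0}\,[\ln S(sc)+sb],
\]
an expression that involves no optimization over priors.

\section{Conclusion}

Under monotone likelihood ratios, the integral of the maximized likelihood determines the capacity up to an absolute constant. We have found the best constant for models with a sufficient statistic and for change-point models. For general independent observations we have found it for $C_\rho$ at every positive integer $\rho$. For the capacity of that general class we have only located it in $[1+\gamma,2]$, and we conjecture that it equals $1+\gamma$.

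\appendix

\section{Preliminary Reductions}\label{A0}

We use two standard bounds. For any probability measure $Q$, and any functions $r_j\ge0$ with $\sum_jr_j=1$,
\begin{equation}\label{var}
\sum_j\pi_j\E_j\ln\frac{r_j}{\pi_j}\ \le\ I(\pi)\ \le\ \sum_j\pi_j\KL(P_j\|Q),
\end{equation}
where terms with $\pi_j=0$ are omitted. Both express the nonnegativity of a Kullback--Leibler divergence. Taking the density of $Q$ proportional to $\max_je^{-c(j)}f_j$ gives $C(c)\le\ln S(c)$, and in particular $C\le\ln S$.

All our quantities are suprema over finite subsets of $\Theta$, so we may take $\Theta=\{1,\dots,k\}$. Then $S$, $S(c)$, $\sigma_j$, $\TV(P_i,P_j)$, $I(\pi)$ and $e^{-\rho I_\rho(\pi)}$ all have the form $\int\Phi(f_1,\dots,f_k)$, with $\Phi$ continuous and homogeneous of degree one on $[0,\infty)^k$. Such integrals are unchanged on passing to a sufficient statistic.

Say that a sequence of models {\it converges} to a model if all these integrals do. Since $\Phi$ is jointly continuous in $\pi$ and its arguments, the convergence is then uniform in $\pi$, and the capacities converge too. For convergence it suffices that the vectors of densities converge in law under suitable dominating probability measures. Indeed, the densities and their limits are nonnegative with mean one, which gives uniform integrability.

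Consider independent observations with MLR. Quantize each one by nested finite partitions of $\mathbb R$ into intervals that generate the Borel sets. Integrating (\ref{mlr}) over pairs of cells shows that MLR is preserved. The quantized models converge to the original by martingale convergence under $k^{-1}\sum_jP_j$.

Next, number the cells in order and pass each quantized observation independently through the stochastic matrix $K(a,b)\propto\eta^{|a-b|}$, where $0<\eta<1$. Its $2\times2$ minors are nonnegative, so MLR is preserved by the Cauchy--Binet formula. All probabilities become positive, and the quantized model is recovered as $\eta\to0$. Both operations preserve the change-point structure.

In proving the lower bounds on information in Theorems \ref{T1}, \ref{T2}, \ref{T3} and \ref{T5}, we may thus assume that {\it each observation takes values in a set $\{1,\dots,N\}$ and every $f_j$ is positive}.

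\section{Proof of Theorem \ref{T1}}\label{A1}

Integrating $\max_jf_j\le f_1+\sum_{j\ge2}(f_j-f_{j-1})_+$ gives $S\le L+1$.

For the first inequality of (\ref{chain}), let $X$ be the sufficient statistic, reduced as in Appendix \ref{A0}. Add to it an independent uniform variable on $(0,1)$. This does not change the likelihood ratios, and it makes the distribution functions $F_j$ continuous and strictly increasing on a common interval. Put $P_{k+1}=P_k$ and
\[
r_1=1-F_1,\qquad r_j=F_{j-1}-F_j\quad(2\le j\le k),\qquad r_{k+1}=F_k.
\]
These functions sum to one. Let $d_1=d_{k+1}=1$, and let $d_j=\TV(P_{j-1},P_j)$ for $2\le j\le k$. We claim that $r_j\ge0$ and that
\begin{equation}\label{fid}
\E_j\ln r_j\ge\ln d_j-1\qquad\text{whenever }d_j>0.
\end{equation}
For $j=1$ and $j=k+1$, the variable $r_j$ is uniform on $(0,1)$ under $P_j$, and equality holds. For $2\le j\le k$, the variable $U=F_j(X)$ is uniform under $P_j$, and $r_j=\psi(U)$ with
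\[
\psi(u)=F_{j-1}(F_j^{-1}(u))-u.
\]
The derivative of $\psi$ is $f_{j-1}/f_j-1$ evaluated at $F_j^{-1}(u)$, which is nonincreasing by MLR. So $\psi$ is concave. It vanishes at $0$ and $1$, and its maximum is $\int(f_{j-1}-f_j)_+=d_j$. Hence $\psi\ge0$. If $d_j>0$ and the maximum is attained at $u_0$, then
\[
\psi(u)\ge d_j\min\Big\{\frac u{u_0},\frac{1-u}{1-u_0}\Big\}.
\]
The logarithm of this minimum has integral $-1$ over $(0,1)$, which proves (\ref{fid}).

Take $\pi_j=d_j/\sum_id_i$ for $1\le j\le k+1$. Merging the indices $k$ and $k+1$ leaves $I(\pi)$ unchanged. By (\ref{var}) and (\ref{fid}),
\[
C\ge\ln\Big(2+\sum_{j=2}^k\TV(P_{j-1},P_j)\Big)-1.
\]
The supremum over finite subsets of $\Theta$ yields (\ref{chain}).

For sharpness, let $f_\theta(x)=e^{\theta-x}1\{x\ge\theta\}$ with $\theta\in[0,T]$. Then $S=1+T$. Define $g(x)=e^{-1}$ on $[0,T]$ and $g(x)=e^{T-x}$ for $x>T$. By the lack of memory of the exponential law, $\E_\theta\ln g=-1=\E_\theta\ln f_\theta$. Taking the density of $Q$ proportional to $g$ in (\ref{var}) gives $C\le\ln\int g=\ln(1+T/e)$. Hence $\ln S-C\to1$ as $T\to\infty$. \hfill$\Box$

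\section{Proof of Theorem \ref{T2}}\label{A2}

Call a function of $(x_1,\dots,x_n)$ {\it increasing} if it is nondecreasing in each coordinate, and {\it decreasing} if its negative is increasing. By MLR, $f_j/f_i$ is increasing for $i\le j$. Harris's inequality for independent variables \cite{EPW} states that $\E_j[gh]\ge\E_jg\,\E_jh$ if $g$ and $h$ are both increasing or both decreasing. The inequality is reversed if one is increasing and the other decreasing.

Part (i) of the next lemma is a case of the demimartingale maximal inequality of Newman and Wright \cite{NW}. For one observation it is essentially Chen's one-sided bound. We include its short proof. Part (ii) is the reason for choosing the prior (\ref{prior}).

\begin{lemma}\label{L1}
Let $1\le j\le k$ and $0<\beta<1$.

(i) For $t>0$, $P_j\{M_j/f_j>t\}\le1/t$. Consequently, $\E_j(M_j/f_j)^\beta\le1/(1-\beta)$.

(ii) For every increasing $g\ge0$,
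\[
\sum_{i\le j}\sigma_i\,\E_j\big[(f_i/f_j)^\beta g\big]\le\frac1\beta\,\E_j\big[(M_j/f_j)^\beta g\big].
\]
\end{lemma}

\noindent{\bf Proof.} (i) We may assume $t\ge1$. For $i\le j$, let $D_i=\{\max_{i\le l\le j}f_l>tf_j\}$. Its indicator is decreasing, and $D_j$ is empty. For $i<j$, Harris's inequality gives
\[
P_i(D_{i+1})=\E_{i+1}\big[(f_i/f_{i+1})1_{D_{i+1}}\big]\ge P_{i+1}(D_{i+1}).
\]
Since $f_i>tf_j$ on $D_i\setminus D_{i+1}$, we get $P_i(D_i)\ge P_{i+1}(D_{i+1})+tP_j(D_i\setminus D_{i+1})$. Summing over $i$ gives $1\ge P_1(D_1)\ge tP_j(D_1)$. The moment bound follows by integration.

(ii) The function $(M_i-M_{i-1})/f_i=(1-M_{i-1}/f_i)_+$ is increasing and has mean $\sigma_i$ under $P_i$. The function $(f_j/f_i)^{1-\beta}g$ is also increasing. By Harris's inequality under $P_i$,
\[
\sigma_i\E_j\big[(f_i/f_j)^\beta g\big]=\sigma_i\E_i\big[(f_j/f_i)^{1-\beta}g\big]
\le\int g\,f_j^{1-\beta}f_i^{\beta-1}(M_i-M_{i-1}).
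\]
Wherever $M_i>M_{i-1}$ we have $f_i=M_i$. By concavity, $M_i^{\beta-1}(M_i-M_{i-1})\le(M_i^\beta-M_{i-1}^\beta)/\beta$. The sum over $i\le j$ now telescopes. \hfill$\Box$

\medskip
Combining the two parts with $g=1$, we obtain
\begin{equation}\label{pair}
\sum_{i\le j}\sigma_i\int f_i^\beta f_j^{1-\beta}\le\frac1{\beta(1-\beta)}.
\end{equation}
Now fix $\rho>0$, put $\alpha=1/(1+\rho)$, and define
\[
A_j=\sum_{i\le j}\sigma_if_i^\alpha,\qquad R_j=\frac{A_j}{f_j^\alpha},\qquad
\mu(p)=\max_j\E_jR_j^p\quad(0<p\le\rho).
\]
Each $R_j$ is decreasing, and $\alpha p<1$. For $p\ge1$, convexity gives
\begin{equation}\label{conv}
A_j^p=\sum_{i\le j}(A_i^p-A_{i-1}^p)\le p\sum_{i\le j}\sigma_if_i^\alpha A_i^{p-1}
=p\sum_{i\le j}\sigma_if_i^{\alpha p}R_i^{p-1}.
\end{equation}

First let $p\le1$. Put $V=\alpha^{-1}(M_j/f_j)^\alpha$. Then $V^{p-1}$ is increasing, and Lemma \ref{L1}(ii) with $\beta=\alpha$ gives $\E_j[R_jV^{p-1}]\le\E_jV^p$. Since $R_j^p\le pR_jV^{p-1}+(1-p)V^p$, it follows that $\E_jR_j^p\le\E_jV^p$. By Lemma \ref{L1}(i),
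\begin{equation}\label{base}
\mu(p)\le\frac{\alpha^{-p}}{1-\alpha p}.
\end{equation}

Next let $p>1$. The following recursion is modelled on the moment identity for exponential functionals of L\'evy processes \cite{BY}. Apply (\ref{conv}), and then Harris's inequality to the increasing function $(f_j/f_i)^{1-\alpha p}$ and the decreasing function $R_i^{p-1}$. This gives
\[
\E_jR_j^p\le p\sum_{i\le j}\sigma_i\E_i\big[(f_j/f_i)^{1-\alpha p}R_i^{p-1}\big]
\le p\,\mu(p-1)\sum_{i\le j}\sigma_i\int f_i^{\alpha p}f_j^{1-\alpha p}.
\]
By (\ref{pair}),
\begin{equation}\label{rec}
\mu(p)\le\frac{\mu(p-1)}{\alpha(1-\alpha p)}.
\end{equation}

Let $\ell=\lceil\rho\rceil$. Starting from $p=\rho$, apply (\ref{rec}) $\ell-1$ times and then (\ref{base}) with $p=\rho-\ell+1$. Since $1-\alpha(\rho-i)=\alpha(i+1)$, the result is
\[
\mu(\rho)\le\alpha^{-\rho}\prod_{i=0}^{\ell-1}\frac1{\alpha(i+1)}=\frac{(1+\rho)^{\rho+\ell}}{\ell!}.
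\]
Finally, use (\ref{conv}) with $p=1+\rho$, together with $\sum_i\sigma_i=S$:
\[
e^{-\rho I_\rho(\pi^*)}=S^{-1-\rho}\int A_k^{1+\rho}
\le S^{-1-\rho}(1+\rho)\sum_i\sigma_i\E_iR_i^\rho
\le S^{-\rho}\,\frac{(1+\rho)^{\rho+\ell+1}}{\ell!}.
\]
This proves (\ref{renyi}). For $\rho\le1$ the additive constant is $(1+2/\rho)\ln(1+\rho)$, which equals $\ln8$ at $\rho=1$ and tends to $2$ as $\rho\to0$. As $I_\rho(\pi^*)\le I(\pi^*)$, we conclude that $\ln S\le I(\pi^*)+2$. \hfill$\Box$

\section{Proof of Theorem \ref{T3}}\label{A3}

Label the parameter values $1,\dots,k$. The ratios $(f_i/f_j)_{i\le j}$ and $(f_i/f_j)_{i\ge j}$ depend on disjoint sets of observations, so they are independent under $P_j$.

Let $s_0=0$ and $s_j=\sigma_1+\dots+\sigma_j$. For $t\in(s_{j-1},s_j]$, put $j(t)=j$. At each sample point, let $m_t$ be the piecewise linear function of $t\in[0,S]$ with $m_{s_j}=M_j$. This is well defined, because $\sigma_j=0$ implies $M_j=M_{j-1}$. For $0<t<S$, put
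\[
b_t=\int_t^Sf_{j(u)}\,du,\qquad \xi_t=\frac{f_{j(t)}}{b_t}.
\]
Then $m_t$ is nondecreasing with $m_0=0$, and $b_t$ decreases strictly from $b_0=\sum_j\sigma_jf_j$ to $0$. If $j=j(t)$, then $\xi_t$ is a function of $(f_i/f_j)_{i\ge j}$. It is therefore independent of $(M_{j-1}/f_j,\,M_j/f_j)$ under $P_j$.

Draw $t$ uniformly from $(0,S)$, draw the data from $P_{j(t)}$, and let $\xi=\xi_t$. The index $j(t)$ has law $\pi^*$. At each sample point, $\int_0^Sf_{j(t)}\ln(b_t/b_0)\,dt=-b_0$. Since $\int b_0=S$, we have $\E\ln(b_t/b_0)=-1$, and so
\begin{equation}\label{ident}
I(\pi^*)=\E\ln\frac{Sf_{j(t)}}{b_0}=\ln S-1+\E\ln\xi.
\end{equation}
It remains to prove $\E\ln\xi\ge-\gamma$.

Fix $y>0$. At each sample point there is a unique $\tau\in(0,S)$ with $m_\tau=yb_\tau$. For $s_{j-1}<t<s_j$, the derivative $\dot m_t=(M_j-M_{j-1})/\sigma_j$ satisfies $\E_j[\dot m_t/f_j]=1$. Moreover, $m_t\le M_j=f_j$ wherever $\dot m_t>0$. By independence,
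\[
P_j\{\xi_t<y\}=\int1\{f_j<yb_t\}\,\dot m_t\le\int1\{m_t<yb_t\}\,\dot m_t=\int1\{t<\tau\}\,\dot m_t.
\]
Integrating over $t$ gives
\[
S\Pr\{\xi<y\}\le\int m_\tau=y\int b_\tau=y\int_0^SP_{j(t)}\{\tau<t\}\,dt.
\]
If $\tau<t$ and $j=j(t)$, then $M_j\ge m_t>yb_t$, that is, $M_j/f_j>y/\xi_t$. By independence and Lemma \ref{L1}(i), this event has probability at most $\E_j\min\{1,\xi_t/y\}$. Therefore
\[
\Pr\{\xi<y\}\le\phi(y),\qquad\text{where }\phi(y)=\E\min\{\xi,y\}.
\]
The function $\phi$ is Lipschitz, with $\phi(0)=0$ and $\phi'(y)=1-\Pr\{\xi<y\}$ almost everywhere. Thus $(e^y\phi)'\ge e^y$, and
\[
\phi(y)\ge1-e^{-y}=\E\min\{G,y\},
\]
where $G$ is a standard exponential variable. For $z>0$,
\[
\ln z=\int_0^\infty\frac{\min\{z,y\}-\min\{1,y\}}{y^2}\,dy.
\]
The integrand has constant sign in $y$, and both $\ln\xi$ and $\ln G$ are integrable. Fubini's theorem therefore gives $\E\ln\xi\ge\E\ln G=-\gamma$. With (\ref{ident}), this proves the theorem. \hfill$\Box$

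\section{Proof of Theorem \ref{T4}}\label{A4}

We start in continuous time. Let $a=\sqrt T$, and observe on $[-a,T+a]$ a Brownian motion with drift $1$ before time $\theta$ and drift $0$ afterwards. Let $f_\theta$ be its density with respect to Wiener measure. Under $P_\theta$,
\[
f_{\theta+u}/f_\theta=Z_u:=\exp(W_u-|u|/2),
\]
where $W$ is a two-sided standard Brownian motion. We take $\Theta=[0,T]$, and use the other values of $\theta$ only for comparison.

By Girsanov's theorem, applied at the hitting time of the level $y\ge0$,
\[
\Pr\Big\{\max_{[0,T]}Z_u\ge e^y\Big\}=e^{-y}\Pr\Big\{\max_{[0,T]}(W_u+u/2)\ge y\Big\}.
\]
Consequently,
\begin{equation}\label{ST}
S=\E\max_{[0,T]}Z_u=1+\E\max_{[0,T]}(W_u+u/2)\ge T/2.
\end{equation}

Dufresne's identity \cite{Dufresne} states that $\int_0^\infty e^{2(W_t-\nu t)}dt$ has the law of $1/(2G)$, where $G$ is a standard gamma variable of shape $\nu>0$. By scaling,
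\[
J_\alpha:=\int_{-\infty}^\infty Z_u^\alpha\,du\quad\text{has the law of}\quad\frac2{\alpha^2}\,\frac{G+G'}{GG'},
\]
with $G,G'$ independent standard gamma variables of shape $1/\alpha$. For $\alpha=1$ this gives
\[
\E\ln J_1=\ln2+(1-\gamma)+2\gamma=\ln2+1+\gamma.
\]
For $\alpha=1/(1+\rho)$ it gives
\[
v:=\E J_\alpha^\rho=\frac{2^\rho(1+\rho)^{2\rho}}{\Gamma(1+\rho)^2}\int_0^\infty\!\!\int_0^\infty(x+y)^\rho e^{-x-y}\,dx\,dy
=\frac{2^\rho(1+\rho)^{2\rho+1}}{\Gamma(1+\rho)}.
\]

In (\ref{var}), let $Q$ be the uniform mixture of the $P_t$ over $[-a,T+a]$. By monotone convergence, as $T\to\infty$,
\begin{equation}\label{CT}
C\le\ln(T+2a)-\E\ln\int_{-a}^aZ_u\,du=\ln(T/2)-1-\gamma+o(1).
\end{equation}
Next take $\alpha=1/(1+\rho)$, and put $H=\int_{-a}^{T+a}f_t^\alpha\,dt$ and $v_a=\E(\int_{-a}^aZ_u^\alpha\,du)^\rho$. The quantity $\int f_t^\alpha H^\rho=\E_t(H/f_t^\alpha)^\rho$ is at most $v$ for all $t$, and at least $v_a$ for $t\in[0,T]$. In particular, $\int H^{1+\rho}\le(T+2a)v$. For any prior on $[0,T]$, H\"older's inequality gives
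\[
v_a\le\int\Big(\sum_\theta\pi_\theta f_\theta^\alpha\Big)H^\rho\le e^{-\alpha\rho I_\rho(\pi)}\big[(T+2a)v\big]^{\alpha\rho}.
\]
Since $v_a\to v$,
\begin{equation}\label{CrT}
C_\rho\le\ln T-\frac1\rho\ln v+o(1)=\ln(T/2)-\frac1\rho\ln\frac{(1+\rho)^{2\rho+1}}{\Gamma(1+\rho)}+o(1).
\end{equation}
By (\ref{ST}), (\ref{CT}) and (\ref{CrT}), both inequalities of the theorem hold for large $T$.

Fix such a $T$ and restrict $\theta$ to $\{jT/k:0\le j\le k\}$, where $k$ is a power of two. The capacities do not increase. As $k\to\infty$, the Shtarkov integral tends to $S$ by continuity of the paths. Both inequalities thus hold for some $k$. The increments over the $k$ cells are sufficient for the restricted model. After scaling they are independent normal variables with variance one and means $\delta1\{i\le j\}$, where $\delta=\sqrt{T/k}$. This is the required change-point model.

To obtain an i.i.d.\ model, let $0<\eta<1$. For $1\le i\le k$, let $u_i$ be the indicator of $(1-\eta^i,1]$, standardized to mean zero and variance one under the uniform law on $[0,1]$. For $0\le j\le k$, take $n$ i.i.d.\ observations with density proportional to
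\[
\exp\Big(\delta n^{-1/2}\sum_{i\le j}u_i(x)\Big),\qquad 0\le x\le1.
\]
These have MLR because each $u_i$ is nondecreasing. By the central limit theorem, the likelihood ratios against $j=0$ converge jointly in law under $P_0$ to $\exp(Y_j-\frac12\mathrm{Var}\,Y_j)$. Here $Y_j=\delta\sum_{i\le j}N_i$, and $(N_i)$ is centered normal with the covariance matrix of $(u_i)$. That matrix tends to the identity as $\eta\to0$. Letting $n\to\infty$ and then $\eta\to0$, we obtain convergence to the normal change-point model in the sense of Appendix \ref{A0}. The two strict inequalities therefore hold for suitable $\eta$ and $n$. \hfill$\Box$

\section{Proof of Theorem \ref{T5}}\label{A5}

The first inequality was proved in Appendix \ref{A0}. For the second, assign each sample point to one index $j$ that maximizes $e^{-c(j)}f_j$. Let $p_j$ be the $P_j$-probability of the set assigned to $j$, so that $S(c)=\sum_je^{-c(j)}p_j$. Put $B_{ij}=\int\sqrt{f_if_j}$. We claim that
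\begin{equation}\label{row}
\sum_ip_iB_{ij}\le12\qquad\text{for every }j.
\end{equation}
Reversing the order of the parameter and of all observations preserves our assumptions, so Lemma \ref{L1} has a mirror image. It therefore suffices to prove $\sum_{i\le j}p_iB_{ij}\le6$.

For $l\le j$, let $M'=\max_{l\le i\le j}f_i$. Since $\max\{M_{l-1},M'\}=M_j$,
\[
\sum_{i=l}^jp_i\le\int M'=\sum_{i=l}^j\sigma_i+\E_l\min\Big\{\frac{M_{l-1}}{f_l},\frac{M'}{f_l}\Big\}.
\]
The first ratio in the minimum is decreasing and the second is increasing. By Harris's inequality, Lemma \ref{L1}(i) and its mirror image, the minimum exceeds $t$ with probability at most $\min\{1,t^{-2}\}$. Its mean is thus at most $2$, and $\sum_{i=l}^j(p_i-\sigma_i)\le2$.

For $i<j$, Harris's inequality also gives
\[
B_{ij}=\E_{i+1}\Big[\sqrt{f_i/f_{i+1}}\,\sqrt{f_j/f_{i+1}}\,\Big]\le B_{i,i+1}B_{i+1,j}\le B_{i+1,j}.
\]
Put $B_{0j}=0$ and note that $B_{jj}=1$. Summation by parts yields
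\[
\sum_{i\le j}(p_i-\sigma_i)B_{ij}=\sum_{l\le j}(B_{lj}-B_{l-1,j})\sum_{i=l}^j(p_i-\sigma_i)\le2.
\]
By (\ref{pair}) with $\beta=\frac12$, we have $\sum_{i\le j}\sigma_iB_{ij}\le4$. This proves (\ref{row}).

Now take
\[
r_j=\frac{p_j\sqrt{f_j}}{\sum_ip_i\sqrt{f_i}},\qquad \pi_j=\frac{e^{-c(j)}p_j}{S(c)}.
\]
If $p_j>0$, Jensen's inequality and (\ref{row}) give $\E_j\ln r_j\ge\ln p_j-\ln\sum_ip_iB_{ij}\ge\ln(p_j/12)$. By (\ref{var}),
\[
I(\pi)-\sum_j\pi_jc(j)\ge\ln S(c)-\ln12,
\]
which is the second inequality. \hfill$\Box$

\end{document}
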